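# What one round of consensus can achieve in regression with non-Gaussian noise

Claude

*Autonomous unpublished manuscript*

## Abstract

In consensus-based regression, $S$ sensors average local statistics once and then decode a common estimate. With $E$ basis functions, least squares needs about $E^2$ averages. We determine what longer messages can add, allowing arbitrary encoders and decoders and any commutative, associative merging rule on $B$ bits.

Suppose that the features are i.i.d. and bounded, that the noise has finite variance and Fisher information and is supported on an interval, and that the signal lies in a ball whose radius diverges and is at most $S$. If $CE^{p+1}\log S\le B=o(E^{p+2})$ and $B\log S=o(ES)$, the minimax risk is asymptotic to $E/(SJ_p)$ as $E\to\infty$. Here $J_p$ is the Fisher information of the noise contained in polynomials of degree at most $p$. The optimal risk is thus a staircase in the budget. For Student noise with three degrees of freedom, and large enough networks and signal balls, even $2^{o(E)}$ bits do not asymptotically improve on least squares, whereas a second round halves the risk. We also construct a kernel for which, with a fixed fraction of faulty sensors, one round is polynomially worse than two over a polynomial range of budgets.

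**Key words:** distributed regression, consensus, minimax lower bounds, Fisher information, approximate sufficiency, reproducing kernel Hilbert spaces

## 1 Introduction

A single run of consensus is among the simplest tasks that a sensor network can perform. Each agent encodes its measurement, the messages are merged in whatever order the links allow, and every agent decodes the same result.

Varagnolo, Pillonetto and Schenato [1] use this architecture for kernel regression under white noise. Their Table 1 lists three estimators: a diagonal one, $b_d$, which communicates $O(E)$ numbers; a reduced least-squares one, $b_r$, which communicates $O(E^2)$; and the centralized one, which collects all the data. We ask which other rows this table could have. In particular, how much can a network gain by sending more than the Gram matrix, but less than the data set?

### 1.1 Literature review

The estimators of [1] are analyzed further in [2], whose lower bound concerns estimates confined to a fixed $E$-dimensional space. General communication lower bounds appear in [3,4] for parametric problems and in [5,6] for nonparametric ones. There the decoder sees every message separately. Those bounds therefore cannot exceed the centralized risk once a message can hold a sensor's sample, which is already the case at the budget of $b_r$.

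Exact compression into sums is the subject of the Pitman–Koopman–Darmois theorem [7]. Huggins, Adams and Broderick [8] obtain approximate sufficient statistics for regression by summing monomials. The information contained in polynomials was introduced by Kagan [9], see also [10], and Newey [11] used moment conditions to improve on least squares. Our upper bounds adapt these ideas and one-step estimation [12]. These works do not bound what other summaries of the same size can do. A distinction between polynomial and other losses is known for worst-case subspace sketches [13], which must preserve a loss at every parameter value. A staircase in polynomial degree also occurs for random feature models [14].

Our lower bounds use several known ideas:

- the van Trees argument [15], combined with a bound on the information in $B$ bits as in [4];
- moment matching and orthogonality of hidden directions, as in statistical query bounds [16];
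- splitting off a common component of several distributions [17,18];
- Rudelson's estimate for random Gram matrices [19].

### 1.2 Contribution

For i.i.d. bounded features and signal balls of diverging radius, Theorem 2 gives the exact minimax constant between consecutive powers of $E$, provided $B\log S=o(ES)$. In that range, averaging monomials is asymptotically optimal among all one-round schemes. For symmetric noise, least squares remains optimal as long as $B=o(E^4)$. We know of no earlier lower bound of this kind for unrestricted summaries.

Theorem 3 extends the obstruction to subexponential budgets when the noise has polynomial tails and the network and signal ball are large. Theorem 4 gives a nonparametric example in which the loss affects the rate.

Section 2 defines the model and the algorithms, and Section 3 characterizes the parametric risk. Section 4 treats the nonparametric example. Section 5 states the finite-sample inequality behind all the lower bounds. Proofs are in the Appendix.

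## 2 One-round parametric estimation algorithms

### 2.1 Measurement model

Sensor $i$ observes $(x_i,y_i)$, where
$$y_i=C_i^Tb+\nu_i,\qquad C_i=(\phi_1(x_i),\dots,\phi_E(x_i))^T,\qquad i=1,\dots,S .$$
The locations are i.i.d. with known law $\mu$ on a compact metric space. The noises are i.i.d., independent of the locations, with known density $\rho$. We use two assumptions.

**(F)** Under $\mu$, the features $\phi_e(x)$ are i.i.d. with a fixed law that has mean zero, variance one and support in $[-\Phi,\Phi]$.

**(N)** The density $\rho$ is absolutely continuous, with mean zero and variance $\sigma^2<\infty$. The set $\mathcal I=\{\rho>0\}$ is an interval. The score $s=-\rho'/\rho$ satisfies $J:=\mathbb E s(\nu)^2<\infty$.

The linear kernel on a centered cube with uniform $\mu$ satisfies (F). Assumption (N) allows both bounded and heavy-tailed noise.

In Sections 2 and 3, limits are taken as $E\to\infty$, with $S,B,R$ depending on $E$. Constants may depend on $\rho$, the feature law and the degree $p$. Logarithms are natural, and $|\cdot|$ is the Euclidean norm.

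### 2.2 One-round schemes

For $B\ge1$, a *$B$-bit one-round scheme* consists of a set with at most $2^B$ elements, a commutative and associative operation $\oplus$ on it, measurable encoders $\psi_i$, and a decoder. The estimate is a function of
$$Z=\psi_1(x_1,y_1)\oplus\dots\oplus\psi_S(x_S,y_S).$$
The scheme may use $S$, the sensor identities, and private or shared randomness. This is a version of the unordered aggregation model of [20].

Exact average consensus on $m$ numbers of $w$ bits each is such a scheme, with $B=m(w+\log_2S)$. So are max-consensus on finite alphabets, modular sums, and their combinations. Iterative protocols, in which sensors encode again after hearing from others, are not covered.

The minimax risk is
$$\mathcal R=\inf_{B\text{-bit schemes}}\ \sup_{|b|\le R}\ \mathbb E|\hat b-b|^2 .$$

### 2.3 Moment-based estimation

For $p\ge1$, let $\mathcal P_p$ be the space of polynomials of degree at most $p$ that belong to $L^2(\rho)$. Let $q_p$ be the orthogonal projection of $s$ onto $\mathcal P_p$, and set
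$$J_p=\mathbb E\,q_p(\nu)^2 .$$
Integration by parts gives $\mathbb E[sq]=\mathbb Eq'$ for $q\in\mathcal P_p$. Hence
$$\mathbb Eq_p=0,\qquad \mathbb Eq_p'=J_p,\qquad \sigma^{-2}=J_1\le J_2\le\dots\le J. \tag{1}$$

**Algorithm 1** (degree $p$)

1. (distributed) Average all monomials of degree at most $p+1$ in $(C_i,y_i)$.
2. (local) Form $\Sigma=S^{-1}\sum_iC_iC_i^T$. If $\Sigma\not\succeq I/2$, output zero. Otherwise set $\tilde b=\Sigma^{-1}S^{-1}\sum_iC_iy_i$.
3. (local) From the same averages compute
$$\beta=\frac1{SJ_p}\sum_iC_i\,q_p(y_i-C_i^T\tilde b).$$
4. (local) Project $\beta$ onto the ball of radius $3\sigma\sqrt{E/S}$, add it to $\tilde b$, and project the result onto the ball of radius $R$.

The pilot $\tilde b$ is $b_r$ without regularization. For $p=1$ the correction $\beta$ vanishes.

**Proposition 1.** *Assume (N) and $R\le S$. Let the features be orthonormal and bounded by $\Phi$, but not necessarily independent.*

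*(a) If $E^p\log S=o(S)$, a rounded version of Algorithm 1 uses at most $C_0E^{p+1}\log S$ bits and has risk at most $(1+o(1))E/(SJ_p)$.*

*(b) Suppose that $\rho>0$, that $s$ has bounded first and second derivatives, and that $E^2\log S=o(S)$. Then two successive rounds of $O(E^2\log S)$ bits achieve risk at most $(1+o(1))E/(SJ)$.*

## 3 Characterization of the one-round minimax risk

### 3.1 Polynomial budgets

**Theorem 2.** *Assume (F) and (N), and fix $p\ge1$. If*
$$S\ge E,\qquad R\to\infty,\qquad B=o(E^{p+2}),\qquad B\log S=o(ES),$$
*then $\mathcal R\ge(1-o(1))E/(SJ_p)$. If in addition $B\ge C_0E^{p+1}\log S$ and $R\le S$, then*
$$\mathcal R=(1+o(1))\,\frac{E}{S\,J_p}. \tag{2}$$

Multiplying the budget of Algorithm 1 by almost $E$ therefore buys nothing to first order. The constant in (2) equals the Cramér–Rao value $1/J$ exactly when $\log\rho$ is a polynomial of degree at most $p+1$.

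The radius may diverge arbitrarily slowly. The condition $B\log S=o(ES)$ keeps the network from collecting the data: with $\pm1$ features, these fit in $O(S(E+\log S))$ bits at polynomial precision.

### 3.2 Heavy-tailed noise

Suppose that, for some $c_0,\gamma>0$,
$$\rho(\nu)\ge c_0(1+|\nu|)^{-\gamma}\qquad\text{for all }\nu. \tag{3}$$
The square-integrable polynomials then have bounded degree, so $J_p$ is eventually equal to a constant $J_*$. This last step of the staircase extends far beyond polynomial budgets.

**Theorem 3.** *Assume (F), (N) and (3). If $\log B=o(E)$, $R\ge\sqrt E$ and $S\ge BE^{2\gamma}\log(2S)$, then*
$$\mathcal R\ge(1-o(1))\,\frac{E}{S\,J_*}.$$

For standard Student noise with three degrees of freedom, $\gamma=4$, $J_*=J_1=1/3$ and $J=2/3$. In the range of Theorem 3, with $R\le S$, every one-round scheme has risk at least $(3-o(1))E/S$. Least squares attains this value, and two rounds attain $(3/2+o(1))E/S$.

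### 3.3 Numerical examples

For symmetric noise the score is odd, so $J_{2j}=J_{2j-1}$. Table 1 gives exact values of $J/J_p$, obtained by Gram–Schmidt orthogonalization of $\nu,\nu^3,\nu^5$.

| noise | $E^2\ll B\ll E^4$ | $E^4\ll B\ll E^6$ | $E^6\ll B\ll E^8$ |
|---|---|---|---|
| Gaussian | $1$ | $1$ | $1$ |
| $\frac{15}{16}(1-\nu^2)^2$ on $[-1,1]$ | $10/7$ | $7/6$ | $12/11$ |
| Laplace | $2$ | $12/7$ | $436/271$ |
| Student, 3 degrees of freedom | $2$ | $2$ | $2$ |

*Table 1. Limit of $\mathcal R$ divided by $E/(SJ)$, under the conditions of (2). The lower ends of the ranges omit a factor $\log S$.*

## 4 Nonparametric estimation with faulty sensors

Let $\mathcal X=\{-1,1\}^{\mathbb N}$, which may be identified with the Cantor set, and let $\mu$ be uniform. For $\alpha>1/2$ consider the Mercer kernel
$$K(x,x')=\sum_{j\ge1}j^{-2\alpha}\phi_j(x)\phi_j(x'),$$
where $\phi_j(x)$ is the $j$-th coordinate of $x$. Sensors observe $y_i=f(x_i)+\nu_i$, with $f=\sum_jb_j\phi_j$ and $\|f\|_K^2=\sum_jj^{2\alpha}b_j^2\le1$. Each sensor is faulty with a fixed probability $\chi\in(0,1)$, without knowing it:
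$$\nu_i\sim(1-\chi)\,\mathcal N(0,\tau^2)+\chi\,\mathcal N(0,1),\qquad 0<\tau\le1 .$$
Risk now means $\sup_{\|f\|_K\le1}\mathbb E\|\hat f-f\|_\mu^2$.

**Theorem 4.** *Let $n=\lceil S^{1/(2\alpha+1)}\rceil$. The following hold for large $S$, with positive constants depending only on $\alpha$ and $\chi$.*

*(a) Every one-round scheme with $B\le\tau^3nS$ has risk at least*
$$c_1\,S^{-2\alpha/(2\alpha+1)}(\log S)^{-3\alpha-3/2}.$$

*(b) The unregularized diagonal estimator $b_d$ with $n$ features attains risk $O(S^{-2\alpha/(2\alpha+1)})$ with $O(n\log S)$ bits.*

*(c) If $\tau=S^{-\zeta}$ for a fixed $0<\zeta<(2\alpha-1)/(6\alpha+3)$, then two rounds of $O((S/\tau^2)^{1/(2\alpha+1)}\log S)$ bits attain risk $O((\tau^2/S)^{2\alpha/(2\alpha+1)})$.*

For example, take $\alpha=1$ and $\tau=S^{-1/10}$. Up to logarithms, the cheapest estimator of [1] is optimal among one-round schemes at every budget from $S^{1/3}$ to $S^{31/30}$, with risk $S^{-2/3}$. Two rounds reach $S^{-4/5}$ with $O(S^{2/5}\log S)$ bits.

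## 5 A finite-sample bound for arbitrary merging rules

Assume (F) and (N). Let $u$ and $v$ be disjoint groups of features, with $v\in\mathbb R^n$. Draw the signal as
$$f=g_a(u)+h^Tv ,$$
where $g_a$ is a linear function indexed by a random variable $a$. The coordinates of $h$ are i.i.d., independent of $a$, with density $\delta^{-1}\cos^2(\pi h_e/(2\delta))$ on $[-\delta,\delta]$. Put
$$t=y-h^Tv=g_a(u)+\nu,\qquad w=(u,t).$$
Let $\Lambda$ be the product of the law of $u$ and Lebesgue measure.

Call a bounded family of functions $r_a(w)$ *$(c,\lambda,M)$-dispersed* if there are a finitely valued variable $\theta=\theta(a)$ and sets $\Omega_\theta$ such that:

- **(D1)** $r_a=0$ outside $\Omega_\theta$, and $\rho(t-g_a(u))\ge c>0$ on $\Omega_\theta$;
- **(D2)** $\mathbb E[\langle F,r_a\rangle_\Lambda^2\mid\theta]\le\lambda\|F\|_\Lambda^2$ for every $F\in L^2(\Lambda)$;
- **(D3)** $\mathbb E[r_a(w)^2\mid\theta]\le M$ for every fixed $w$.

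**Proposition 5.** *Let $\bar r_a$ be an average of finitely many $(c,\lambda,M)$-dispersed families, each with its own $\theta$. Define*
$$Q=\mathbb E\Big(s(\nu)-\frac{\bar r_a(w)}{\rho(\nu)}\Big)^2,\qquad 
\Delta=\frac{4\Phi^2B}{n}\Big(\frac\lambda c+\frac{4M\log(2S)}{c^2S}\Big).$$
*Then every $B$-bit one-round scheme satisfies*
$$\mathbb E|\hat h-h|^2\ \ge\ \frac nS\Big(\sqrt Q+\frac{\pi}{\delta\sqrt S}+\sqrt\Delta\Big)^{-2}. \tag{4}$$

Thus a dispersed part of the score can be deleted from the Fisher information. By (D1), a random subset of the sensors has data whose law, given $\theta$, does not depend on $a$. Commutativity lets us merge those sensors first. Their $B$ bits must then serve all values of $a$ at once, and (D2) limits how well they can do so.

## 6 Conclusions

Under the conditions of Theorem 2, the missing rows of the table in [1] are the moment estimators of degree $2,3,\dots$. No other one-round scheme improves the minimax constant between their budgets. For heavy-tailed or contaminated noise, an extra round can be worth more than a very large increase in message length.

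The lower bounds use independent features. We make no claim for Gaussian or Sobolev kernels in low dimension, where the features are strongly dependent. We have also not determined the transitions between steps, or the exact constant at a fixed signal radius.

## A Appendix

We use two matrix inequalities from [21]. For symmetric $d\times d$ matrices $A_i$ and independent uniform signs $\epsilon_i$,
$$\mathbb E\Big\|\sum_i\epsilon_iA_i\Big\|\le\sqrt{2\log(2d)}\ \Big\|\sum_iA_i^2\Big\|^{1/2}. \tag{A.1}$$
For orthonormal features bounded by $\Phi$ and $0<z<1$,
$$\mathbb P(\|\Sigma-I\|>z)\le2E\exp\big(-z^2S/(3\Phi^2E)\big). \tag{A.2}$$

**Proof of Proposition 5:** We can generate $x_i$ from $(u_i,v_i)$ and independent randomness. After conditioning on this and on the randomness of the scheme, the encoders are deterministic functions of $(u_i,v_i,y_i)$. We may also assume $\hat h\in[-\delta,\delta]^n$. Write $D=\hat h-h$ and $\mathcal E=\mathbb E|D|^2$.

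*Step 1: the van Trees identity.* Let $s_0(h)$ be the gradient of the log prior density of $h$, so that $\mathbb E|s_0|^2=n\pi^2/\delta^2$. Integrating by parts in each $h_e$, with $a$ and the observations fixed, gives
$$n=\mathbb E\,D^T\Big(s_0(h)+\sum_iv_is(\nu_i)\Big).$$
The $v_i$ are independent, centered, isotropic, and independent of $(a,w_1,\dots,w_S)$. By Cauchy–Schwarz,
$$n\le\sqrt{\mathcal E}\Big(\frac{\pi\sqrt n}{\delta}+\sqrt{nSQ}\Big)+\mathbb E\,D^T\sum_iv_i\frac{\bar r_a(w_i)}{\rho(\nu_i)} .$$
It suffices to bound the last term by $\sqrt{\mathcal EnS\Delta}$. By linearity we may replace $\bar r_a$ with a single dispersed family $r_a$. Call the resulting term $U$.

*Step 2: splitting the network.* Given all the variables so far, draw independent Bernoulli variables $\xi_i$ with means $c\,1_{\Omega_\theta}(w_i)/\rho(\nu_i)$. These means are at most one by (D1). Let $N=\{i:\xi_i=1\}$. Then
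$$U=c^{-1}\,\mathbb E\,D^T\sum_{i\in N}v_i\,r_a(w_i).$$
Given $a$, the pairs $(\xi_i,w_i)$ are i.i.d., and
$$\mathbb P(\xi_i=1,\ w_i\in dw\mid a)=c\,1_{\Omega_\theta}(w)\,\Lambda(dw). \tag{A.3}$$
The right side depends on $a$ only through $\theta$. Moreover, $(h,v_1,\dots,v_S)$ is independent of $(a,(\xi_i,w_i)_i)$. Define
$$\mathcal F=\sigma\big(\theta,h,N,(w_i)_{i\in N}\big),\qquad Z_N=\bigoplus_{i\in N}\psi_i(u_i,v_i,t_i+h^Tv_i),$$
where an empty merge is a formal identity element. Two facts follow.

(i) The law of $a$ given $(\mathcal F,Z_N)$ is its law given $\theta$.

(ii) Given $\mathcal F$, the array $V_N=(v_i)_{i\in N}$ has its original product law, determines $Z_N$, and is independent of $(a,(w_i,v_i)_{i\notin N})$.

For $i\in N$ set $m_i=\mathbb E[v_i\mid\mathcal F,Z_N]$. Since $\oplus$ is commutative and associative, $D$ is determined by $\mathcal F$, $Z_N$ and $(w_i,v_i)_{i\notin N}$. Conditioning on these and on $a$, and using (ii), we obtain
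$$U=c^{-1}\,\mathbb E\,D^T\sum_{i\in N}m_i\,r_a(w_i).$$
Let $k_\theta(w,w')=\mathbb E[r_a(w)r_a(w')\mid\theta]$ and $\Gamma=(k_\theta(w_i,w_j))_{i,j\in N}$. The matrix $\Gamma$ is $\mathcal F$-measurable. By Cauchy–Schwarz and (i),
$$U^2\le\frac{\mathcal E}{c^2}\,\mathbb E\sum_{i,j\in N}\Gamma_{ij}m_i^Tm_j\le\frac{\mathcal E}{c^2}\,\mathbb E\Big[\|\Gamma\|\sum_{i\in N}|m_i|^2\Big]. \tag{A.4}$$

*Step 3: the bit budget.* Fix a value of the variables generating $\mathcal F$, and let $I(\cdot\,;\cdot)$ denote mutual information under the conditional law. Pinsker's inequality gives $\mathbb E[m_{ie}^2\mid\mathcal F]\le2\Phi^2I(v_{ie};Z_N)$. The entries of $V_N$ are independent, so
$$\mathbb E\Big[\sum_{i\in N}|m_i|^2\,\Big|\,\mathcal F\Big]\le2\Phi^2I(V_N;Z_N)\le2\Phi^2B. \tag{A.5}$$

*Step 4: the Gram matrix.* Fix $\theta$, and let $\mathcal H$ be the $L^2$ space of the law of $a$ given $\theta$. Let $X_i\in\mathcal H$ be the function $a'\mapsto\xi_ir_{a'}(w_i)$. By (A.3), the $X_i$ are i.i.d. By (D3), $\|X_i\|^2\le M$.

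Let $T:L^2(\Lambda)\to\mathcal H$ be the map $F\mapsto\langle F,r_\cdot\rangle_\Lambda$. Then $\mathbb E\,X_i\otimes X_i=cTT^*$, which has norm at most $c\lambda$ by (D2). Also $\|\Gamma\|=\|\sum_iX_i\otimes X_i\|$. Symmetrization and (A.1), applied in the span of the $X_i$, give
$$\mathbb E\|\Gamma\|\le Sc\lambda+2\sqrt{2M\log(2S)\,\mathbb E\|\Gamma\|}.$$
Hence $\mathbb E\|\Gamma\|\le2Sc\lambda+8M\log(2S)$. Together with (A.4) and (A.5), this gives $U^2\le\mathcal EnS\Delta$. □

**Proof of Theorem 2:** Fix $\varepsilon\in(0,1)$ and put $\ell=p+1$.

*Step 1: the non-polynomial part of the score.* Every $F\in L^2(\rho)$ is locally integrable on $\mathcal I$. It is orthogonal to all $G^{(\ell)}/\rho$ with $G\in C_c^\infty(\mathcal I)$ exactly when $F^{(\ell)}=0$ as a distribution on $\mathcal I$. Since $\mathcal I$ is an interval, this means $F\in\mathcal P_p$. The functions $G^{(\ell)}/\rho$ are therefore dense in $\mathcal P_p^\perp$, which contains $s-q_p$. Choose $G$ with
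$$\mathbb E\big(s-G^{(\ell)}/\rho\big)^2<J_p+\varepsilon .$$

In the rest of this proof, $u_j$ denotes the $j$-th feature of a single sensor. For $\eta>0$ define
$$G_\eta(z)=\eta^{-\ell}\,\mathbb E\big[u_1\cdots u_\ell\,G\big(z+\eta(u_1+\dots+u_\ell)\big)\big].$$
Expand $G$ around $z$ to order $\ell$. After multiplication by $u_1\cdots u_\ell$, each monomial that omits some $u_j$ has mean zero. The only remaining monomial is $u_1\cdots u_\ell$, so $G_\eta=G^{(\ell)}+O(\eta)$ uniformly.

The function $G_\eta$ is supported in $\mathcal K=\operatorname{supp}G+[-\ell\eta\Phi,\ell\eta\Phi]$. We can thus fix $\eta$ so small that $\rho\ge c>0$ on $\mathcal K$ and
$$\mathbb E\big(s-G_\eta/\rho\big)^2<J_p+\varepsilon. \tag{A.6}$$

*Step 2: the prior.* Let $u$ consist of the first $k=\lceil\varepsilon E\rceil$ features and $v$ of the other $n=E-k$. For a constant $L$ chosen below, let $a=(T_1,\dots,T_L)$ be a uniformly random tuple of disjoint $\ell$-subsets of $\{1,\dots,k\}$. Define
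$$g_l(u)=\eta\sum_{j\in T_l}u_j,\qquad g_a=\sum_{l=1}^Lg_l,$$
$$r^{l}_a(u,t)=\eta^{-\ell}\Big(\prod_{j\in T_l}u_j\Big)\,G\Big(t-\sum_{l'\ne l}g_{l'}(u)\Big).$$

To see that $r_a^l$ is dispersed, take $\theta=(T_{l'})_{l'\ne l}$ and
$$\Omega_\theta=\Big\{(u,t):\ t-\sum_{l'\neq l}g_{l'}(u)\in\operatorname{supp}G\Big\}.$$
On this set $t-g_a(u)\in\mathcal K$, which proves (D1). Condition (D3) holds with $M=(\Phi/\eta)^{2\ell}\|G\|_\infty^2$.

Given $\theta$, the set $T_l$ is uniform over $\binom{k-(L-1)\ell}{\ell}$ possibilities. Integrating first in $t$ shows that the corresponding functions are orthogonal in $L^2(\Lambda)$, each with squared norm $\eta^{-2\ell}\|G\|_2^2$. Bessel's inequality gives (D2) with
$$\lambda=\eta^{-2\ell}\|G\|_2^2\Big/\binom{k-(L-1)\ell}{\ell}=O(E^{-p-1}).$$

*Step 3: the remaining information.* Let $\bar r_a=L^{-1}\sum_lr_a^l$. At the sensor's data,
$$r_a^l(w)=\eta^{-\ell}\Big(\prod_{j\in T_l}u_j\Big)G(\nu+g_l(u)).$$
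Given $(a,\nu)$, these $L$ variables are independent with mean $G_\eta(\nu)$. They are bounded by $\sqrt M$ and vanish unless $\nu\in\mathcal K$. By (A.6),
$$Q\le J_p+\varepsilon+M/(Lc^2).$$
Neither $M$ nor $c$ depends on $L$, so we can fix $L$ with $Q\le J_p+2\varepsilon$.

*Step 4: conclusion.* Take $\delta=1/(\varepsilon\sqrt S)$. Under the prior, $|b|^2\le L\ell\eta^2+\varepsilon^{-2}$, which is at most $R^2$ for large $E$. Furthermore,
$$\Delta=O\Big(\frac{B}{E^{p+2}}+\frac{B\log S}{ES}\Big)\to0 .$$
Since $h$ is a subvector of $b$, (4) yields
$$\liminf\frac SE\,\mathcal R\ge(1-\varepsilon)\big(\sqrt{J_p+2\varepsilon}+\pi\varepsilon\big)^{-2}.$$
Letting $\varepsilon\to0$ proves the lower bound. The additional hypotheses imply $E^p\log^2S=o(S)$, so Proposition 1(a) gives (2). □

The other two lower bounds use a dense prior and the following lemma. We write $\hat H(\omega)=\int H(t)e^{-i\omega t}dt$ and $\kappa=(1-3/(16\Phi^2))^{1/2}<1$.

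**Lemma 6.** *Let $u$ consist of $k$ features satisfying (F), and let $a$ be uniform on $[-A,A]^k$. Let $H\in L^2(\mathbb R)$ be real, with $\hat H=0$ on $(-2/A,2/A)$. For any $t_0>0$, the family*
$$r_a(u,t)=H(t-a^Tu)\,1\{|t|\le t_0\}$$
*satisfies (D2) with constant $\theta$ and $\lambda=\kappa^k\|H\|_2^2$.*

**Proof:** Absorb the indicator into $F$, which does not increase its norm. Plancherel's identity in $t$ and Cauchy–Schwarz give
$$\langle F,r_a\rangle_\Lambda^2\le\frac{\|H\|_2^2}{2\pi}\int_{|\omega|\ge2/A}\big|\mathbb E_u\hat F(u,\omega)e^{i\omega a^Tu}\big|^2d\omega .$$
Let $u'$ be an independent copy of $u$, and put $\operatorname{sinc}z=\sin z/z$. The mean over $a$ of the integrand is
$$\mathbb E\Big[\hat F(u,\omega)\overline{\hat F(u',\omega)}\prod_{j=1}^k\operatorname{sinc}\big(A\omega(u_j-u_j')\big)\Big]\le\mathbb E|\hat F(u,\omega)|^2\,\Big(\mathbb E\operatorname{sinc}^2\big(A\omega(u_1-u_1')\big)\Big)^{k/2}.$$
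Since $\mathbb E(u_1-u_1')^2=2$, the event $|u_1-u_1'|\ge1$ has probability at least $1/(4\Phi^2)$. On that event the squared sinc is at most $1/4$. The last factor is therefore at most $\kappa^k$. Integrating in $\omega$ completes the proof. □

**Proof of Theorem 3:** Let $\mathcal S_0$ be the space of real Schwartz functions whose Fourier transforms have compact support in $\mathbb R\setminus\{0\}$. By (3), $H/\rho\in L^2(\rho)$ for $H\in\mathcal S_0$, and every $F\in L^2(\rho)$ is a tempered distribution. If $F$ is orthogonal to all such $H/\rho$, then $\hat F$ is supported at the origin, so $F$ is a polynomial. As in Step 1 of the proof of Theorem 2, for each $\varepsilon>0$ there is thus $H\in\mathcal S_0$ with
$$\mathbb E(s-H/\rho)^2<J_*+\varepsilon .$$

Fix $A$ so that $\hat H$ vanishes on $(-2/A,2/A)$. Apply Lemma 6 with $g_a=a^Tu$, $t_0=2E$ and
$$k=\big\lceil\log(BE^\gamma)/\log(1/\kappa)\big\rceil=o(E).$$
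Let $v$ consist of the other $n=E-k$ features. For large $E$ we have $|g_a|\le A\Phi k\le E$. The family $r_a$ is then dispersed with
$$c=c_0(1+3E)^{-\gamma},\qquad\lambda=\|H\|_2^2/(BE^\gamma),\qquad M=\|H\|_\infty^2 .$$
The assumption on $S$ gives $\Delta=O(1/E)$. Also
$$Q\le J_*+\varepsilon+\mathbb E\big[s(\nu)^21\{|\nu|>E\}\big]=J_*+\varepsilon+o(1).$$
With $\delta=1/(\varepsilon\sqrt S)$, the prior satisfies $|b|^2\le A^2k+E/(\varepsilon^2S)=o(E)$, so it is eventually supported in the ball of radius $R$. Apply (4) and let $\varepsilon\to0$. □

**Proof of Theorem 4:** Here $\Phi=1$, and $C$ denotes constants depending only on $\alpha$ and $\chi$.

*Case (a).* Let $u$ be the first $k=\lceil\log S/\log(1/\kappa)\rceil$ features and $v$ the next $n$. Set
$$A=\tfrac12k^{-\alpha-1/2},\qquad\delta=\tfrac12(n+k)^{-\alpha-1/2},$$
and let $g_a=a^Tu$ with $a$ uniform on $[-A,A]^k$. Then $\|f\|_K^2\le1/2$, $|g_a|\le1/2$, and $1/(\delta\sqrt S)\le C$.

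Obtain $H$ from $-\rho'$ by deleting the frequencies $|\omega|<2/A$. It is real and bounded. Plancherel's identity and $|\hat\rho(\omega)|\le e^{-\tau^2\omega^2/2}$ give
$$\|H\|_2^2\le C\tau^{-3},\qquad\|H+\rho'\|_2^2\le A^{-3}.$$

Apply Lemma 6 with $t_0=2$, which gives $\lambda\le C\tau^{-3}/S$. If $|t|\le2$, then $|t-g_a|\le5/2$, so the faulty component gives (D1) with $c$ depending only on $\chi$. For fixed $u$, the density of $a^Tu$ is at most $1/(2A)$. Hence (D3) holds with $M\le C\tau^{-3}/A$. Since $B\le\tau^3nS$,
$$\Delta\le C(1+A^{-1}\log S)\le CA^{-3}.$$

The event $|t|\le2$ contributes at most $\|H+\rho'\|_2^2/c$ to $Q$. On its complement $|\nu|>1$, so that event contributes at most $\int_{|\nu|>1}\rho'^2/\rho$. For any centered Gaussian density this integral is at most $\mathbb E\nu^4/(\mathbb E\nu^2)^2=3$. Convexity of $(\rho,\rho')\mapsto\rho'^2/\rho$ gives the same bound for the mixture. Thus $Q\le CA^{-3}$, and (4) bounds the risk below by $nA^3/(CS)$, as claimed.

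*Case (b).* Each estimate $S^{-1}\sum_i\phi_j(x_i)y_i$ is unbiased for $b_j$, with variance at most $\mathbb Ey^2/S\le2/S$. The risk is at most $2n/S+n^{-2\alpha}$.

Here and in (c), sensors with $|y_i|>S$ send zero, messages are rounded to multiples of $S^{-2}$, and the final output is projected onto the unit ball of $L^2(\mu)$. Since $f$ is uniformly bounded and the noise is sub-Gaussian, this does not change the order of the risk. It costs $O(\log S)$ bits per average.

*Case (c).* In the first round, half of the sensors compute the estimate $\tilde f$ of (b). Put $d=f-\tilde f$. By sub-Gaussian concentration, with probability $1-O(S^{-2})$ all $n$ coefficient errors are at most $C\sqrt{\log S/S}$. Also $\sum_{j>n}|b_j|\le Cn^{1/2-\alpha}$. On this event,
$$\|d\|_\infty^2\le Cn^{1-2\alpha}\log S,\qquad\|d\|_\mu^2\le Cn^{-2\alpha}\log S .$$

Let $n'=\lceil(S/\tau^2)^{1/(2\alpha+1)}\rceil$ and $c_\tau=\mathbb E\cos(\nu/\tau)\ge(1-\chi)e^{-1/2}$. In the second round, the other sensors average
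$$\phi_j(x_i)\,\frac{\tau}{c_\tau}\sin\frac{y_i-\tilde f(x_i)}{\tau},\qquad j\le n',$$
and these averages are added to the coefficients of $\tilde f$. By symmetry of the noise, their conditional means are the coefficients of $\tau\sin(d/\tau)$. This function differs from $d$ by at most $|d|^3/\tau^2$. The conditional risk is therefore at most
$$C\tau^2n'/S+(n')^{-2\alpha}+C\tau^{-4}\|d\|_\infty^4\|d\|_\mu^2 .$$
The restriction on $\zeta$ gives $n^{2-4\alpha}\log^3S\le\tau^6$ for large $S$. The last term is then at most $C\tau^2n^{-2\alpha}$, and all three terms are $O((\tau^2/S)^{2\alpha/(2\alpha+1)})$. □

**Proof of Proposition 1:** Let $\epsilon_i$ be i.i.d. centered variables with a fixed law of finite variance, independent of the $C_i$. We first note that
$$\frac1{SE}\Big|\sum_iC_i\epsilon_i\Big|^2\to\mathbb E\epsilon_1^2\quad\text{in }L^1. \tag{A.7}$$
The off-diagonal part has second moment at most $2(\mathbb E\epsilon_1^2)^2/E$. The diagonal part is an average of i.i.d. terms with mean $\mathbb E\epsilon_1^2$, dominated by $\Phi^2\epsilon_i^2$, so it converges in $L^1$ by truncation.

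By (A.2), for every fixed $z$ the probability of $\|\Sigma-I\|>z$ decays faster than any power of $S$. The loss is at most $4S^2$, so we may work on the event $\|\Sigma-I\|\le1/4$. Put $\tilde e=\tilde b-b$. By (A.7), $(S/E)|\tilde e|^2$ is uniformly integrable on this event and tends to $\sigma^2$ in probability. This settles $p=1$ with exact averages.

For $p\ge2$ we have $E^2=o(S)$. Write $q=q_p$ and let $d$ be its degree, so that $\mathbb E\nu^{2d}<\infty$. Taylor's formula gives
$$\tilde e+\beta=\frac1{SJ_p}\sum_iC_iq(\nu_i)+\Big(I-\frac1{SJ_p}\sum_iC_iC_i^Tq'(\nu_i)\Big)\tilde e+\frac1S\sum_iz_iC_iC_i^T\tilde e .$$
Here $|z_i|\le C(1+|\nu_i|^d)\max_j|C_j^T\tilde e|$ whenever that maximum is at most one. The maximum is at most $\Phi\sqrt E|\tilde e|=O_P(E/\sqrt S)=o_P(1)$.

By (1), the matrix in parentheses is centered, and its expected squared Frobenius norm is $O(E^2/S)$. The same variance estimate shows that $S^{-1}\sum_iC_iC_i^T(1+|\nu_i|^d)$ has norm $O_P(1)$. The last two terms are thus $o_P(\sqrt{E/S})$. By (A.7),
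$$(S/E)\,|\tilde e+\beta|^2\to1/J_p\quad\text{in probability}.$$

Since $1/J_p\le\sigma^2$, the projection of $\beta$ is inactive with probability tending to one. The final error is at most $|\tilde e|+3\sigma\sqrt{E/S}$, which supplies uniform integrability. The law of $(\tilde e,\beta)$ does not depend on $b$, so the risk bound is uniform.

It remains to round the messages. A sensor with $|y_i|>S^5$ sends zero. By Chebyshev's inequality, some sensor does so with probability $O(S^{-9})$, which is negligible. Otherwise, the at most $(E+2)^{p+1}$ monomials are bounded by a fixed power of $S$. When $\|\Sigma-I\|\le1/4$, the output is a Lipschitz function of the averages within entrywise distance $1/(4E)$, with constant at most a fixed power of $S$. Rounding to multiples of $S^{-C'}$, for a large constant $C'$, thus changes the output by at most $1/S$. Each sum takes $O(\log S)$ bits, which proves (a).

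For (b), compute $\tilde b$ in the first round and average $C_is(y_i-C_i^T\tilde b)$ in the second. We have $\mathbb Es=0$ and $\mathbb Es'=\mathbb Es^2=J$. The same argument applies with $s$ and $J$ in place of $q$ and $J_p$, now with $|z_i|\le C\max_j|C_j^T\tilde e|$. □
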